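\documentclass{article}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent\textbf{Proof: }}{\hfill$\Box$\medskip}

\title{The $\ell_1/\ell_q$-Regularized Euclidean Projection\\
to $b$ Bits in $O(n\log b)$ Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
First-order methods for $\ell_1/\ell_q$-regularized learning evaluate
the proximal operator of the $\ell_q$ norm at every step. For
$q\notin\{1,2,\infty\}$ this is done iteratively, and the known bounds
on the work depend on the data and on $q$. In this paper, we give a
deterministic algorithm that computes each of the $n$ coordinates of
the solution with relative error $2^{-b}$, using $O(n\log b)$
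arithmetic operations, comparisons and powers. The implied constant is
absolute: it is the same for every input vector, every regularization
parameter and every $q$. The same bound holds for the Euclidean
projection onto an $\ell_p$ ball. The main step is to locate the root
of the scalar equation of Liu and Ye within a factor $1.03$ in $O(n)$
operations. From there, a single Newton loop doubles the number of
correct bits at every step. We also prove that, for every rational
$q>1$ other than $2$, the solution is not expressible by radicals and
$\Omega(n+\log b)$ operations are necessary.
\end{abstract}

\section{Introduction}

Group sparsity is commonly obtained by solving
\begin{equation}\label{eq:learning}
  \min_{\mathbf W}\; l(\mathbf W)+\lambda\sum_{j=1}^s\|\mathbf w_j\|_q,
\end{equation}
where $l(\cdot)$ is a smooth convex loss, $\lambda>0$, and
$\mathbf w_1,\ldots,\mathbf w_s$ are disjoint blocks of $\mathbf W$. A
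step of the accelerated gradient method~\cite{BT} for
\eqref{eq:learning} consists of a gradient evaluation and an
$\ell_1/\ell_q$-regularized Euclidean projection. The latter splits
into one problem per block, of the form
\begin{equation}\label{eq:prox}
  \mathbf x^*=\pi_q(\mathbf v)=\arg\min_{\mathbf x\in\mathbb R^n}\;
  \frac12\|\mathbf x-\mathbf v\|_2^2+\lambda\|\mathbf x\|_q .
\end{equation}
By Moreau's decomposition, $\mathbf y^*=\mathbf v-\mathbf x^*$ is the
Euclidean projection of $\mathbf v$ onto the $\ell_p$ ball of radius
$\lambda$, where $1/p+1/q=1$.

For $q=1,2,\infty$, the problem \eqref{eq:prox} can be solved exactly
in $O(n)$ operations, whatever the data are (see
\cite[Section~2.3]{LY} and \cite{Brucker}). We ask how close one can
come to this guarantee for the remaining values of $q$.

\subsection{Existing Methods for \eqref{eq:prox}}

Liu and Ye~\cite{LY} reduced \eqref{eq:prox} to the computation of one
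number, $c^*=\lambda\|\mathbf x^*\|_q^{1-q}$. For $\mathbf v>\mathbf 0$,
their main theorem \cite[Theorem~2]{LY} identifies $c^*$ as the only
root of a scalar function in an explicit interval
$[\underline c,\overline c]$, whose endpoints satisfy
\begin{equation}\label{eq:oldratio}
  \overline c/\underline c=(\max_i v_i/\min_i v_i)^{|q-2|}.
\end{equation}
Evaluating that function requires $n$ further roots. Nested bisection
with tolerance $\delta$ takes
$O\big(n\log\frac{\overline c-\underline c}{\delta}
\log\frac{\max_i v_i}{\delta}\big)$ operations. For $\delta=2^{-b}$
this is quadratic in $b$, and it is unbounded over the inputs of a
given dimension.

Barbero and Sra~\cite{BS} applied a projected Newton method to
\eqref{eq:prox}, at a cost of $O(n)$ per iteration. Won, Lange and
Xu~\cite{WLX} used Newton's method at both levels of a nested scheme.
They proved that the outer iteration converges quadratically after a
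backtracking phase, and bounded the length of that phase by a quantity
that depends on the data and on $q$ \cite[Proposition~2]{WLX}.

In the variables $y_i^p$, the projection is also a separable convex
allocation problem. Hochbaum's scaling algorithm~\cite{Hochbaum} finds
these variables with absolute error $\delta$ in
$O(n\log(\lambda^p/\delta))$ operations, which is linear in $b$.

\subsection{Main Contributions}

We prove three results, in the real-number model of
Section~\ref{s:notation}.

(1) In $O(n)$ operations one can compute an interval that contains
$c^*$ and has ratio at most $1.03$, in place of \eqref{eq:oldratio}
(Theorem~\ref{thm:bracket}). This is the main technical contribution.

(2) In $O(n\log b)$ operations one can compute all coordinates of both
$\mathbf x^*$ and $\mathbf y^*$ with relative error at most $2^{-b}$
(Theorem~\ref{thm:main}). The constants in (1) and (2) are absolute.
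They are unaffected by the spread of the entries of $\mathbf v$, by the
distance from $\lambda$ to the threshold $\|\mathbf v\|_p$, and by the
limits $q\to1$ and $q\to\infty$. Eventual quadratic convergence on a
fixed instance was known, as recalled above. To our knowledge, a
data-independent bound sublinear in $b$ was not known, even for a fixed
$q\notin\{1,2,\infty\}$.

(3) For every rational $q>1$ other than $2$, there is a rational input
with $n=2$ whose solution is not expressible by radicals, and on which
$\Omega(\log b)$ operations are necessary (Theorems~\ref{thm:radicals}
and~\ref{thm:lower}). Thus the bound in (2) is optimal in $b$ for fixed
$n\ge2$, and it is trivially optimal in $n$ for fixed $b$. We do not
prove that the product $n\log b$ is necessary.

\subsection{Related Work}

Our proofs use ideas from three lines of work.

Prune and search: Testing a median breakpoint and aggregating the
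resolved coordinates is the method of Brucker~\cite{Brucker}, which
rests on linear-time selection~\cite{BFPRT}. Condat~\cite{Condat}
recently extended it to the $\ell_{1,\infty}$ ball. Those problems are
piecewise affine, so the aggregation is exact. Ours is not, and we
aggregate with a bounded backward error. For $q\ge2$ we choose between
linearizing in the unknown and linearizing in the data, an idea
borrowed from the fast multipole method~\cite{GR}.

Newton's method: Ye~\cite{Ye} combined a geometric search with Newton's
method to obtain doubly logarithmic bounds for scalar root finding;
these depend on the range of the root. Bounding a derivative by a
multiple of the preceding one is the device of generalized
self-concordance~\cite{Bach}. Chu et al.~\cite{Chu} updated the inner
and outer unknowns in a single loop for the $\ell_{1,\infty}$ ball. Our
starting value for the scalar equation is modeled on the two-term
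approximation of the Lambert $W$ function~\cite{Corless}.

Lower bounds: Bajaj~\cite{Bajaj} used Galois theory to exclude closed
forms in geometric optimization. Shen and Yu~\cite{SY} report such a
classification for the proximal operator of the scalar penalty
$|x|^\alpha$, $0<\alpha<1$. An $\Omega(\log b)$ bound for square roots,
in a model without radicals, is due to Bshouty~\cite{Bshouty}. Our
lower bound allows radicals at unit cost.

\subsection{Notation}\label{s:notation}

Vectors are written in bold, and $\log$ is the natural logarithm. From
now on $1<q<\infty$, and
\[
  p=\frac{q}{q-1},\qquad r=\max(p,q)-1\ge1,\qquad a=\frac1r .
\]
Thus $q=r+1=rp$ and $p=1+a$ if $q\ge2$, while $p=r+1$ and $q=1+a$ if
$q<2$. We often use the inequalities $(1+r)^a\le2$ and $(1+a)^r\le e$.

Real numbers are stored exactly. An \emph{operation} is an arithmetic
operation, a comparison, or a power $u\mapsto u^\alpha$ with $u\ge0$
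and
\[
  \alpha\in\{q,\;p,\;1/q,\;1/p,\;1/(q+1),\;1/2\}.
\]
Powers also have unit cost in the counts quoted above. Every power that
our algorithm computes is obtained from $O(1)$ such operations. All
constants in $O(\cdot)$ in Section~\ref{s:algorithm} are absolute.

\section{The Proposed Algorithm}\label{s:algorithm}

We first reduce \eqref{eq:prox} to a monotone equation
$F(t)=\lambda^p$ (Section~\ref{s:properties}). We then show how to
estimate the terms of $F$, one at a time (Section~\ref{s:scalar}) and
in groups (Section~\ref{s:estimates}). These estimates locate the root
in linear time (Section~\ref{s:locate}), and Newton's method completes
the computation (Section~\ref{s:newton}).

\subsection{Properties of the Optimal Solution}\label{s:properties}

We recall from \cite[Theorem~1 and Lemma~2]{LY} that
$\mathbf x^*=\mathbf 0$ exactly when $\lambda\ge\|\mathbf v\|_p$, and
that zero entries and signs of $\mathbf v$ can be removed and restored
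afterwards. This takes $O(n)$ operations, so we assume
\[
  \mathbf v>\mathbf 0,\qquad 0<\lambda<\|\mathbf v\|_p .
\]
By convexity, a vector $\mathbf x>\mathbf 0$ equals $\mathbf x^*$ if
and only if
\begin{equation}\label{eq:kkt}
  x_i+\lambda\|\mathbf x\|_q^{1-q}x_i^{q-1}=v_i,\qquad i=1,\ldots,n.
\end{equation}
The following functions reparametrize the two zero finding problems
of~\cite{LY}. As in~\cite{WLX}, we arrange for the exponent in the
scalar equation to be at least one.

\begin{definition}[Auxiliary Functions $h$, $f$ and $F$]\label{def:aux}
Let $h(z)=z(1+z)^{r-1}$ for $z>0$. For $v,t>0$, let $z=z(v,t)$ be the
solution of $h(z)=tv^{r-1}$, and put
\[
  \xi=\frac{v}{1+z},\qquad \eta=\frac{vz}{1+z},\qquad
  \mbox{so that}\quad \xi+\eta=v,\quad \eta=t\xi^r .
\]
Let $(x(v,t),y(v,t))$ be $(\xi,\eta)$ if $q\ge2$ and $(\eta,\xi)$ if
$q<2$. Finally, let
\[
  f(v,t)=y(v,t)^p,\qquad F(t)=\sum_{i=1}^n f(v_i,t).
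\]
\end{definition}

The function $z$ is increasing in $t$ and nondecreasing in $v$. The map
$y(v,\cdot)$ is a bijection from $(0,\infty)$ onto $(0,v)$, increasing
if $q\ge2$ and decreasing if $q<2$. Its inverse is explicit:
\begin{equation}\label{eq:T}
  T(v,y)=\frac{y}{(v-y)^r}\quad(q\ge2),\qquad
  T(v,y)=\frac{v-y}{y^r}\quad(q<2).
\end{equation}
With $D=t\,\partial/\partial t$, implicit differentiation gives
\begin{equation}\label{eq:D}
  D\log z=\frac{1+z}{1+rz},\qquad
  D\log\xi=-\frac{z}{1+rz},\qquad
  D\log\eta=\frac1{1+rz},
\end{equation}
\begin{equation}\label{eq:dv}
  \frac{\partial\xi}{\partial v}=\frac1{1+rz},\qquad
  \frac{\partial\eta}{\partial v}=\frac{rz}{1+rz}.
\end{equation}
Hence $f_t=\partial f/\partial t$ is given by
\begin{equation}\label{eq:ft}
  f_t=\frac{p\,\eta^p}{t(1+rz)}\quad(q\ge2),\qquad
  f_t=-\frac{p\,\xi^{2r}}{1+rz}\quad(q<2).
\end{equation}

\begin{lemma}\label{lem:basic}
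The equation $F(t)=\lambda^p$ has a unique root $t^*>0$, and
$x_i^*=x(v_i,t^*)$, $y_i^*=y(v_i,t^*)$. We have $c^*=t^*$ if $q\ge2$
and $c^*=(t^*)^{-a}$ if $q<2$. Moreover, for all $v,t>0$,
\begin{equation}\label{eq:lipschitz}
  |D\log x|\le\min\Big(1,\frac1{q-1}\Big),\qquad |D\log y|\le1,\qquad
  \big|D\log|f_t|\big|\le3 .
\end{equation}
\end{lemma}

\begin{proof}
$F$ is a strictly monotone bijection from $(0,\infty)$ onto
$(0,\|\mathbf v\|_p^p)$, so $t^*$ exists and is unique. Put
$x_i=x(v_i,t^*)$ and $y_i=y(v_i,t^*)$. Then $y_i=cx_i^{q-1}$, where
$c=t^*$ if $q\ge2$ and $c=(t^*)^{-a}$ if $q<2$. Therefore
$\lambda=\|\mathbf y\|_p=c\|\mathbf x\|_q^{q-1}$, and $x_i+y_i=v_i$ is
\eqref{eq:kkt}.

The first two bounds in \eqref{eq:lipschitz} follow from \eqref{eq:D},
and so does $0\le D\log(1+rz)\le1$. By \eqref{eq:ft}, $D\log|f_t|$ then
lies in $[-2,1]$ if $q\ge2$, and in $[-3,0]$ if $q<2$.
\end{proof}

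\subsection{Inverting $h$ in Constant Time}\label{s:scalar}

The next two lemmas replace the inner loop of the nested methods. They
hold for every real $r\ge1$.

\begin{lemma}\label{lem:start}
Let $H(z)=(1+z)^r-1$ and $G=H/h$. For $w>0$, put
\[
  z_0=(1+rw)^{1/r}-1,\qquad z_1=(1+wG(z_0))^{1/r}-1 .
\]
Then $w/2\le h(z_1)\le w$.
\end{lemma}

\begin{proof}
In terms of $\ell=r\log(1+z)$ we have $H=e^\ell-1$ and
\[
  G=\frac{1-e^{-\ell}}{1-e^{-\ell/r}} .
\]
Thus $G$ is the slope of the chord of the convex function $u^r$ over
$[e^{-\ell/r},1]$. It is therefore nonincreasing in $\ell$ and at most
$r$. Also $G\ge r(1-e^{-\ell})/\ell\ge re^{-\ell/2}$. Let
$\ell_0,\ell_1$ correspond to $z_0,z_1$. Since $H(z_1)=H(z_0)G(z_0)/r$,
\[
  e^{\ell_0}-1\;\ge\;e^{\ell_1}-1\;\ge\;(e^{\ell_0}-1)e^{-\ell_0/2}
  \;\ge\;e^{\ell_0/2}-1 .
\]
Hence $\ell_0/2\le\ell_1\le\ell_0$, and
\[
  1\le\frac{G(z_1)}{G(z_0)}\le
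  \frac{1-e^{-\ell_0/r}}{1-e^{-\ell_0/(2r)}}\le2 .
\]
The claim follows from $h(z_1)=H(z_1)/G(z_1)=wG(z_0)/G(z_1)$.
\end{proof}

\begin{lemma}\label{lem:step}
For $z,w>0$, the Newton step for the equation $h=w$ is
\[
  \mathcal N(z,w)=z\left(1+\frac{1+z}{1+rz}
  \Big(\frac{w}{h(z)}-1\Big)\right).
\]
It is positive. If $\epsilon=\log(w/h(z))$ satisfies $|\epsilon|\le1$,
then
\[
  0\le\log\big(h(\mathcal N(z,w))/w\big)\le\epsilon^2 .
\]
\end{lemma}

\begin{proof}
Put $u=e^\epsilon-1>-1$, $\kappa_1=\frac{1+z}{1+rz}$ and
$\kappa_2=\frac{z}{1+rz}$. Both $\kappa_j$ lie in $(0,1]$, and
$\kappa_1+(r-1)\kappa_2=1$. We have $\mathcal N=z(1+\kappa_1u)>0$ and
$1+\mathcal N=(1+z)(1+\kappa_2u)$, so
\[
  \log\big(h(\mathcal N)/h(z)\big)
  =\log(1+\kappa_1u)+(r-1)\log(1+\kappa_2u).
\]
By concavity, $\kappa_j\log(1+u)\le\log(1+\kappa_ju)\le\kappa_ju$. The
right-hand side thus lies in $[\epsilon,e^\epsilon-1]$. Subtract
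$\epsilon$ and use $e^\epsilon-1-\epsilon\le\epsilon^2$.
\end{proof}

Taking $w=tv^{r-1}$ in Lemma~\ref{lem:start}, we obtain in $O(1)$
operations the exact values of $z,x,y,f$ at $(v,t')$ for some
$t'\in[t/2,t]$. Four further steps of Lemma~\ref{lem:step} give
\begin{equation}\label{eq:fine}
  |\log(t'/t)|\le(\log2)^{16}<\log1.003 .
\end{equation}

\subsection{Estimating $F$ with Bounded Backward Error}
\label{s:estimates}

The function $F$ can be almost constant over a long range of $\log t$.
A small relative error in its value is then not enough to locate $t^*$,
so we measure errors in the argument.

\begin{definition}[Estimates and Brackets]
Let $K\ge1$. A $K$-estimate of a function $g$ at $t$ is a number of the
form $g(t')$ with $t/K\le t'\le Kt$. A bracket is an interval
$[\underline t,\overline t]\subset(0,\infty)$ that contains $t^*$. Its
width is $\log(\overline t/\underline t)$.
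\end{definition}

The functions $f(v_i,\cdot)$ are continuous and monotone in the same
direction. A sum of $K$-estimates of all of them at $t$ therefore lies
between $F(t/K)$ and $F(Kt)$, and is a $K$-estimate of $F$ at $t$.

\begin{lemma}\label{lem:search}
Let $J\subseteq(0,\infty)$ be a known interval containing $t^*$, and
suppose that a $K$-estimate of $F$ is available at every point of $J$.
\begin{enumerate}
\item[(i)] For any $\tau>0$, two estimates suffice to certify one of
$t^*\le\tau$, $t^*\ge\tau$, and $\tau/K^2\le t^*\le K^2\tau$.
\item[(ii)] With $j$ estimates, a bracket of width $W$ can be reduced
to one of width at most $2^{-j}W+2\log K$.
\item[(iii)] Suppose that the estimates are the values of a continuous
function $\Psi$ on $(0,\infty)$, strictly monotone in the same
direction as $F$. Let $\rho$ be the root of $\Psi=\lambda^p$. If there
is none, let $\rho\in\{0,\infty\}$ be the end toward which
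$|\Psi-\lambda^p|$ decreases. Then $\rho$, clipped to
$[\inf J,\sup J]$, lies in $[t^*/K,Kt^*]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any $t>0$ we can certify either $t^*\le Kt$ or $t^*\ge t/K$. If
$t\in J$, we compare the estimate with $\lambda^p$; otherwise we
already know on which side of $t$ the root lies. For (i), do this at
$\tau/K$ and at $K\tau$. For (ii), do it at the geometric mean of the
endpoints, which reduces the width to at most $W/2+\log K$, and repeat.

For (iii), suppose that the clipped value exceeds $Kt^*$, and take $t$
strictly between the two. Then $t\in J$ and $t<\rho$. But
$\Psi(t)=F(t')$ with $t'\ge t/K>t^*$, which forces $t>\rho$. The other
inequality is symmetric.
\end{proof}

We say that $v$ is \emph{low} at $t$ if $z(v,t)\le a$, and \emph{high}
at $t$ if $z(v,t)\ge a$. These conditions mean $t\le\sigma(v)$ and
$t\ge\sigma(v)$ respectively, where
\[
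  \sigma(v)=h(a)\,v^{1-r}.
\]
Values below a low value are low, and values above a high value are
high. We now give estimates of $f(v,\cdot)$ whose sum over many values
of $v$ can be stored in $O(1)$ numbers.

\begin{lemma}\label{lem:smallq}
Let $q<2$.
\begin{enumerate}
\item[(i)] The affine function of $t$ with values $v^p$ at $0$ and
$v^p(1+a)^{-p}$ at $\sigma(v)$ is a $16$-estimate of $f(v,\cdot)$
wherever $v$ is low.
\item[(ii)] Wherever $v$ is high, $D\log f\le-1/2$, and
\[
  \frac{v^2}{2t}\,\hat\mu(1-\hat\mu),\qquad
  \hat\mu=(ptv^{r-1})^{-a},
\]
is a $16$-estimate of $f(v,\cdot)$. It is a linear combination of
$t^{-1-a}$ and $t^{-1-2a}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The affine function is the chord of $f(v,\cdot)$ over
$[0,\sigma(v)]$. Its value at $t$ is thus $f(v,t')$ for some
$t'\in(0,\sigma(v)]$. We have $v^p-f(v,t')=mt=m't'$, where $m$ and $m'$
are the averages of $|f_t|$ over $(0,\sigma(v)]$ and $(0,t']$. By
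\eqref{eq:ft}, $|f_t|$ varies on $(0,\sigma(v)]$ by a factor of at most
$2(1+a)^{2r}\le2e^2<16$. The claim follows.

(ii) For $z\ge a$ we have $D\log f=-pz/(1+rz)\le-p/(2r)\le-1/2$. Put
$\mu=\xi/v$ and $\nu=\eta/v=1-\mu$. Then $f=\xi\eta/t=v^2\mu\nu/t$ and
$tv^{r-1}=\nu/\mu^r$, so $\hat\mu=\mu(p\nu)^{-a}$. Since $v$ is high,
$1\le p\nu\le p$. It follows that $\mu/2\le\hat\mu\le\mu$ and
\[
  0\le\mu-\hat\mu\le a\log(p\nu)\le ap\nu/e\le\nu .
\]
Hence $\nu\le1-\hat\mu\le2\nu$, and the proposed number lies in
$[f(v,t)/4,f(v,t)]$. Finally, $v$ remains high as $t$ grows, so
$f(v,16t)\le f(v,t)/4$.
\end{proof}

For $q\ge2$ we have $x=t^{-a}y^a$, and $v$ is high exactly when
$y\ge v/q$. The high values now require two different estimates, (ii)
and (iii) below. Part (iv) will ensure that one of them applies to many
coordinates.

\begin{lemma}\label{lem:largeq}
Let $q\ge2$.
\begin{enumerate}
\item[(i)] Wherever $v$ is low, $(v/p)^q\,t^p$ is an $e$-estimate of
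$f(v,\cdot)$.
\item[(ii)] Let $0<y^-<y^+\le v$ and $y^+\le My^-$. In $O(1)$
operations one can compute $\alpha\in\mathbb R$ and $\beta>0$ such that
$\alpha-\beta t^{-a}$ is an $M^2$-estimate of $f(v,\cdot)$ at every $t$
with $y^-\le y(v,t)\le y^+$.
\item[(iii)] Suppose that $0\le d\le y(v',t)\le v'/2$. Let
$\zeta=\max(d,y(v',t'))$ for any $t'\in[t/2,t]$. Then, for all
$\Delta\in[0,d]$, the number $\zeta^a(\zeta+\Delta)$ is an $8$-estimate
of $f(v'+\Delta,\cdot)$ at $t$.
\item[(iv)] If $v'$ is high at $t$ and $\Delta\ge0$, then
$\Delta/2\le y(v'+\Delta,t)-y(v',t)\le\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The number is $\tilde y^p$ with $\tilde y=t(v/p)^r$. Since $v$ is
low, $x\ge v/p$. Thus $\tilde y\le y$ and $v/p\le v-\tilde y\le v$. By
\eqref{eq:T}, $T(v,\tilde y)\in[tp^{-r},t]\subseteq[t/e,t]$.

(ii) For $u\in I=[(y^-)^p,(y^+)^p]$ put
\[
  X(u)=v-u^{1/p},\qquad S(u)=X(u)\,u^{-a/p}.
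\]
The function $S$ is strictly decreasing, and $f(v,t)=u$ holds exactly
when $t^{-a}=S(u)$. Let $\hat X$ and $\hat S$ be the affine functions
that agree with $X$ and $S$ at the endpoints of $I$. The function $X$
is nonnegative, convex and decreasing, and $|X'|=u^{-a/p}/p$ varies on
$I$ by a factor of at most $M^a$. Comparing increments from the right
endpoint gives $X\le\hat X\le M^aX$. With $\kappa=(y^+)^{-a}$ we have
$\kappa X\le S\le M^a\kappa X$ on $I$, and hence
$\kappa\hat X\le\hat S\le M^a\kappa\hat X$. Together these give
\[
  M^{-a}S\le\hat S\le M^{2a}S\qquad\mbox{on }I.
\]
Take $u=\hat S^{-1}(t^{-a})$, which has the required form. If
$y^-\le y(v,t)\le y^+$, then $t^{-a}\in S(I)=\hat S(I)$, so $u\in I$
and $S(u)>0$. Thus $u=f(v,t')$, where
$(t'/t)^a=\hat S(u)/S(u)\in[M^{-a},M^{2a}]$.

(iii) We have $y(v',t')\le\zeta\le y(v',t)$. Therefore
$T(v',\zeta)\in[t/2,t]$ and $\Delta\le\zeta\le v'-\zeta$. The number is
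$\tilde y^p$ with $\tilde y=\zeta^{1/q}(\zeta+\Delta)^{1/p}$. Here
$\zeta\le\tilde y\le2\zeta$, and
\[
  0\le\zeta+\Delta-\tilde y
  =(\zeta+\Delta)\Big(1-\Big(\frac{\zeta}{\zeta+\Delta}\Big)^{1/q}\Big)
  \le\frac{2\zeta\log2}{q}\le\frac{\log4}{q}\,(v'-\zeta).
\]
As $r<q$, it follows that
$1\le\big((v'+\Delta-\tilde y)/(v'-\zeta)\big)^r\le4$. By \eqref{eq:T},
$T(v'+\Delta,\tilde y)/T(v',\zeta)\in[1/4,2]$, and so
$T(v'+\Delta,\tilde y)\in[t/8,2t]$.

(iv) By \eqref{eq:dv}, $\partial y/\partial v\in[1/2,1]$ at high
values.
\end{proof}

\subsection{Locating the Root in Linear Time}\label{s:locate}

We first compress $F$ near its root to a description of logarithmic
size.

\begin{lemma}\label{lem:prune}
In $O(n)$ operations one can compute either a bracket of width
$4\log16$, or all of the following:
\begin{enumerate}
\item[(a)] an interval $J$ containing $t^*$;
\item[(b)] for each $v_i$, a label ``low'' or ``high'' that is valid on
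all of $J$;
\item[(c)] data from which a $16$-estimate of $F$ at any $t\in J$ is
obtained in $O(\log(2n))$ operations.
\end{enumerate}
\end{lemma}

\begin{proof}
We maintain an interval $J\ni t^*$, initially $(0,\infty)$, and a set
of \emph{live} coordinates, initially all of them. Each round shrinks
$J$ and retires one group of live coordinates. The group receives a
label and a \emph{summary}: $O(1)$ numbers that yield, in $O(1)$
operations, a sum of $16$-estimates for its members at any $t\in J$.
Labels and summaries stay valid when $J$ shrinks.

Consider round $j$, with $m\ge1$ live coordinates. Using
Lemma~\ref{lem:start} for these and the summaries for the others, we
obtain a $16$-estimate of $F$ at any point of $J$ in $O(m+j)$
operations. To \emph{split} at $\tau$ means to apply
Lemma~\ref{lem:search}(i). In its third outcome we stop, with a bracket
of width $4\log16$. Otherwise we intersect $J$ with $(0,\tau]$ or
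$[\tau,\infty)$, as certified.

Suppose that $q<2$. Let $v'$ be a median of the live values, and split
at $\sigma(v')$. Now either all live $v_i\le v'$ are low on $J$, or all
live $v_i\ge v'$ are high on $J$. Retire that group, which has at least
$m/2$ members. Its summary is obtained by adding the coefficients in
Lemma~\ref{lem:smallq}.

Suppose that $q\ge2$. Let $v'$ and $v''$ be the $\lceil m/3\rceil$-th
smallest and the $\lceil m/3\rceil$-th largest live values. Then
$v'\le v''$, and each of the conditions $v_i\le v'$,
$v'\le v_i\le v''$ and $v_i\ge v''$ holds for at least $m/3$ live
coordinates. Put $d=v''-v'$ and $\Delta_i=v_i-v'$. Split at
$T(v',\vartheta)$ for each $\vartheta\in\{v'/q,\,v'/2,\,d\}$ that lies
in $(0,v')$. Afterwards, for each of the three thresholds,
$y(v',\cdot)-\vartheta$ is either nonnegative on $J$ or nonpositive on
$J$. We use the first of the following cases that applies. In cases
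2--4, $v'$ is high on $J$, and the retired group is labeled high.
\begin{enumerate}
\item $y(v',\cdot)\le v'/q$ on $J$. The live $v_i\le v'$ are low on
$J$. Retire them using Lemma~\ref{lem:largeq}(i).
\item $y(v',\cdot)\ge v'/2$ on $J$. The live $v_i\ge v'$ have
$z(v_i,\cdot)\ge1$, that is, $v_i/2\le y(v_i,\cdot)\le v_i$ on $J$.
Retire them using Lemma~\ref{lem:largeq}(ii) with $M=2$.
\item $y(v',\cdot)\le d$ on $J$. The live $v_i\ge v''$ have
$\Delta_i\ge d>0$. By Lemma~\ref{lem:largeq}(iv), they satisfy
$\Delta_i/2\le y(v_i,\cdot)\le\min(v_i,2\Delta_i)$ on $J$. Retire them
using Lemma~\ref{lem:largeq}(ii) with $M=4$.
\item $d\le y(v',\cdot)\le v'/2$ on $J$. Retire the live
$v_i\in[v',v'']$ using Lemma~\ref{lem:largeq}(iii). We store $v'$, $d$,
the size $k$ of the group, and the sum $\Sigma$ of its $\Delta_i$.
Given $t$, one application of Lemma~\ref{lem:start} provides $\zeta$,
and the sum of the estimates is $\zeta^a(k\zeta+\Sigma)$.
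\end{enumerate}
In cases 1--3 the summary is again a sum of coefficients.

Every round retires at least $m/3$ coordinates, so there are
$O(\log(2n))$ rounds. With linear-time selection~\cite{BFPRT}, round
$j$ costs $O((2/3)^jn+j)$ operations, for a total of $O(n)$. When no
live coordinate remains, (a)--(c) hold.
\end{proof}

The interval $J$ may still be arbitrarily wide. The next lemma removes
this last dependence on the data.

\begin{lemma}\label{lem:coarse}
Given (a) and (b) of Lemma~\ref{lem:prune}, a bracket of width
$O(\log(2n))$ can be computed in $O(n)$ operations.
\end{lemma}

\begin{proof}
Suppose first that all labels are low. The estimates of
Lemma~\ref{lem:smallq}(i) or Lemma~\ref{lem:largeq}(i) add up to an
affine function of $t$ or to a multiple of $t^p$. The root is explicit,
and Lemma~\ref{lem:search}(iii) gives a bracket of width $2\log16$.
From now on some label is high, so $\overline v=\max_iv_i$ is high on
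$J$.

Let $q<2$. By \eqref{eq:dv}, $f(\overline v,t)$ is the largest term of
$F(t)$. Hence $t^*$ lies in the interval
\[
  \{t\ge\sigma(\overline v):\;
  \lambda^p/n\le f(\overline v,t)\le\lambda^p\}.
\]
Its endpoints are computed from \eqref{eq:T}. Its width is at most
$2\log n$, because $D\log f\le-1/2$ on it.

Let $q\ge2$, and let $v'$ be the smallest value labeled high. We
proceed in three steps.

\emph{Step 1: approximating $\zeta^*=y(v',t^*)$.} On $t\ge\sigma(v')$
we use $\zeta=y(v',t)\in[v'/q,v')$ as the variable. With
$\omega=rz/(1+rz)$, the relations \eqref{eq:D} and $x=t^{-a}y^a$ give
$\partial y/\partial t=a\,t^{-1-a}\omega y^a$. Thus
\[
  \frac{df(v_i,t)}{d\zeta}
  =p\,\frac{\omega(v_i,t)}{\omega(v',t)}\,
  \frac{y(v_i,t)^{2a}}{\zeta^a}.
\]
We always have $0<\omega\le1$ and $y\le v$. At high values we also have
$\omega\ge1/2$ and $y^a\ge(v/q)^a\ge v^a/2$. Put
$L=p\,\overline v^{2a}/(v')^a$. Every derivative above lies in
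$(0,4L]$, and the one for $\overline v$ is at least $L/8$. Therefore
\begin{equation}\label{eq:slope}
  L/8\le dF/d\zeta\le4nL .
\end{equation}
Apply Lemma~\ref{lem:start} to all coordinates at $2\sigma(v')$ and add
the resulting values of $f$. The sum $F_1$ equals $F(t_1)$ for some
$t_1\in[\sigma(v'),2\sigma(v')]$. By \eqref{eq:lipschitz},
$\zeta_1=y(v',t_1)$ lies in $[v'/q,2v'/q]$. Since $\zeta^*\ge v'/q$, we
get $|\zeta^*-\zeta_1|\le\zeta^*$. Now compute
\[
  U=2v'/q+8\,|\lambda^p-F_1|/L .
\]
The lower bound in \eqref{eq:slope} gives $\zeta^*\le U$. The upper
bound gives $U\le2\zeta^*+32n\zeta^*$. So $U/M\le\zeta^*\le U$ with
$M=34n$.

\emph{Step 2: reduction to three terms.} The interval
$J'=\{t\in J:U/M\le y(v',t)\le U\}$ contains $t^*$, and its endpoints
are computed from \eqref{eq:T}. Let $v_i=v'+\Delta_i$ be labeled high.
By Lemma~\ref{lem:largeq}(iv),
\[
  (U+\Delta_i)/M\le y(v_i,t)\le\min(v_i,U+\Delta_i)
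  \qquad\mbox{for }t\in J'.
\]
Use Lemma~\ref{lem:largeq}(ii) for these coordinates and
Lemma~\ref{lem:largeq}(i) for the others. The sum $\Psi$ is an
$M^2$-estimate of $F$ on $J'$, and
\[
  \Psi(t)-\lambda^p=\alpha-\beta t^{-a}+\gamma t^p,\qquad
  \beta>0,\quad\gamma\ge0 .
\]

\emph{Step 3: solving the reduced equation.} We find the point $\rho$
of Lemma~\ref{lem:search}(iii) within a factor $2$, in $O(1)$
operations.

If $\gamma=0$, then $\rho=(\beta/\alpha)^r$ for $\alpha>0$, and
$\rho=\infty$ otherwise.

If $\gamma>0$ and $\alpha\le0$, then
$\gamma\rho^p=|\alpha|+\beta\rho^{-a}$. As $p+a=(q+1)/r$, this gives
$\rho_0\le\rho\le2\rho_0$ for
$\rho_0=\max\big((|\alpha|/\gamma)^{1/p},(\beta/\gamma)^{r/(q+1)}\big)$.

If $\gamma>0$ and $\alpha>0$, write $\beta\rho^{-a}=\alpha(1+u)$ with
$u>0$. The equation becomes $u(1+u)^q=\gamma\beta^q/\alpha^{q+1}$.
Lemma~\ref{lem:start}, with $q+1$ in place of $r$, provides
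$\hat u\le u$ such that $u(1+u)^q\le2\hat u(1+\hat u)^q$. Then
$1\le\big((1+u)/(1+\hat u)\big)^r\le2$, so
$\big(\beta/(\alpha(1+\hat u))\big)^r\in[\rho,2\rho]$.

Clipping two numbers to the same interval does not increase their
ratio. By Lemma~\ref{lem:search}(iii), applied to $J'$, the clipped
approximation of $\rho$ is within a factor $2M^2$ of $t^*$.
\end{proof}

\begin{theorem}\label{thm:bracket}
Let $1<q<\infty$, $\mathbf v>\mathbf 0$ and
$0<\lambda<\|\mathbf v\|_p$. In $O(n)$ operations, with an absolute
constant, one can compute intervals
$[\underline t,\overline t]\ni t^*$ and
$[\underline c,\overline c]\ni c^*$ such that
$\overline t\le1.03\,\underline t$ and
$\overline c\le1.03\,\underline c$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:prune}. If it does not return a bracket, apply
Lemma~\ref{lem:coarse}, and then Lemma~\ref{lem:search}(ii) with the
$16$-estimates of (c). After $O(\log\log(4n))$ estimates, each of cost
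$O(\log(2n))$, the width is at most $4\log16$.

By \eqref{eq:fine}, a $1.003$-estimate of $F$ at any $t>0$ costs $O(n)$
operations. Nine of these reduce the width to at most
\[
  2^{-9}\cdot4\log16+2\log1.003<0.028<\log1.03 .
\]
The statement about $c^*$ follows from Lemma~\ref{lem:basic}, since
$a\le1$.
\end{proof}

\subsection{Refining the Solution by a Single Newton Loop}
\label{s:newton}

The iterate is a vector $\mathbf z>\mathbf 0$. Each entry solves its
scalar equation exactly for a parameter value of its own:
$z_i=z(v_i,t_i)$ with $t_i=h(z_i)v_i^{1-r}$. The numbers
$f_i=f(v_i,t_i)$ and $g_i=f_t(v_i,t_i)$ are therefore explicit, by
Definition~\ref{def:aux} and \eqref{eq:ft}. We linearize each term of
$F$ at its own $t_i$, solve for a common value $t^+$, and take one
scalar Newton step toward it:
\begin{equation}\label{eq:newton}
  t^+=\frac{\lambda^p-\sum_i(f_i-g_it_i)}{\sum_ig_i},\qquad
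  z_i^+=\mathcal N(z_i,\,t^+v_i^{r-1}).
\end{equation}
This costs $O(n)$ operations. We measure the error by
\[
  E(\mathbf z)=\max_i|\log(t_i/t^*)| .
\]

\begin{lemma}\label{lem:newton}
If $E(\mathbf z)\le1/20$, then $t^+>0$, $\mathbf z^+>\mathbf 0$, and
$E(\mathbf z^+)\le5E(\mathbf z)^2$.
\end{lemma}

\begin{proof}
Write $E=E(\mathbf z)$ and $R_i=f(v_i,t^*)-f_i-g_i(t^*-t_i)$. By
\eqref{eq:lipschitz}, $|f_t(v_i,t)-g_i|\le(e^{3E}-1)|g_i|$ for $t$
between $t_i$ and $t^*$. Hence
\[
  |R_i|\le(e^{3E}-1)(e^E-1)\,t^*|g_i|\le3.4E^2\,t^*|g_i| .
\]
Since $F(t^*)=\lambda^p$, we have $(t^+-t^*)\sum_ig_i=\sum_iR_i$. All
$g_i$ have the same sign, so $|t^+/t^*-1|\le3.4E^2<0.01$. Thus $t^+>0$,
$|\log(t^+/t^*)|\le3.5E^2$, and $|\log(t^+/t_i)|\le E+3.5E^2\le1.2E$.
By Lemma~\ref{lem:step}, $z_i^+>0$, and its parameter $t_i^+$ satisfies
$|\log(t_i^+/t^+)|\le1.44E^2$. Adding the two bounds gives the claim.
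\end{proof}

We can now prove the main result, for arbitrary $\mathbf v$ and
$\lambda$. The steps are collected in Algorithm~\ref{alg:main}.

\begin{algorithm}
\caption{The $\ell_q$-regularized Euclidean projection to $b$ bits}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\mathbf v\in\mathbb R^n$, $\lambda>0$, $1<q<\infty$, an
integer $b\ge2$
\ENSURE approximations $\mathbf x,\mathbf y$ of
$\mathbf x^*,\mathbf y^*$
\IF{$\|\mathbf v\|_p\le\lambda$}
\STATE Return $\mathbf x=\mathbf 0$ and $\mathbf y=\mathbf v$
\ENDIF
\STATE Remove the zero entries and the signs of $\mathbf v$
\STATE Compute the bracket $[\underline t,\overline t]$ of
Theorem~\ref{thm:bracket}
\STATE For each $i$, obtain $z_i$ from Lemma~\ref{lem:start} and four
steps of Lemma~\ref{lem:step}, with $w=\underline t\,v_i^{r-1}$
\FOR{$k=1$ to $\lceil\log_2b\rceil$}
\STATE Replace $\mathbf z$ by $\mathbf z^+$ as in \eqref{eq:newton}
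\ENDFOR
\STATE Form $\mathbf x,\mathbf y$ from $\mathbf z$ by
Definition~\ref{def:aux}, and restore the zeros and signs
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For all
$1<q<\infty$, $\mathbf v\in\mathbb R^n$, $\lambda>0$ and integers
$b\ge2$, Algorithm~\ref{alg:main} performs at most $Cn\log b$
operations and returns $\mathbf x,\mathbf y$ such that
$\mathbf x+\mathbf y=\mathbf v$ and
\begin{equation}\label{eq:accuracy}
  |x_i-x_i^*|\le2^{-b}|x_i^*|,\qquad |y_i-y_i^*|\le2^{-b}|y_i^*|,
  \qquad i=1,\ldots,n.
\end{equation}
Moreover, $\mathbf x=\pi_q(\hat{\mathbf v})$ for some $\hat{\mathbf v}$
with $|\hat v_i-v_i|\le2^{-b}|v_i|$ for all $i$.
\end{theorem}

\begin{proof}
The operation count follows from Theorem~\ref{thm:bracket} and the cost
of \eqref{eq:newton}. For the accuracy we may assume
$\mathbf v>\mathbf 0$ and $\lambda<\|\mathbf v\|_p$. By
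Theorem~\ref{thm:bracket} and \eqref{eq:fine}, the first iterate has
$E\le\log1.03+\log1.003<1/20$. By Lemma~\ref{lem:newton},
$5E\le4^{-2^k}$ after $k$ steps, so the last iterate has
$5E\le2^{-b}$. The output is $x_i=x(v_i,t_i)$, $y_i=y(v_i,t_i)$. By
\eqref{eq:lipschitz}, these are within a factor $e^E$ of $x_i^*$ and
$y_i^*$. Since $e^{2E}-1\le5E$, \eqref{eq:accuracy} follows.

Put $\hat v_i=x_i+\lambda\|\mathbf x\|_q^{1-q}x_i^{q-1}$. Then
$\mathbf x=\pi_q(\hat{\mathbf v})$ by \eqref{eq:kkt}. By
\eqref{eq:lipschitz}, every $x_i$ is within a factor $e^{E/(q-1)}$ of
$x_i^*$, and so $\|\mathbf x\|_q$ is within that factor of
$\|\mathbf x^*\|_q$. Hence $\hat v_i$ is within a factor $e^{2E}$ of
$v_i$.
\end{proof}

\begin{remark}
For blocks of sizes $n_1,\ldots,n_s$, the $\ell_1/\ell_q$-regularized
Euclidean projection takes $O((n_1+\cdots+n_s)\log b)$ operations. By
\eqref{eq:accuracy}, the support and the signs of the output are exact.
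\end{remark}

\section{Lower Bounds}\label{s:lower}

When $q=2$, the solution is a multiple of $\mathbf v$ that is computed
with one square root. We show that no other rational $q>1$ admits a
formula by radicals, and deduce that the factor $\log b$ cannot be
removed. We use three classical results.

\begin{enumerate}
\item[(F1)] For an irreducible complex plane curve of degree $d\ge2$,
the monodromy group of the $d$ intersection points with a general line
is the symmetric group $S_d$ \cite[Chapter~III, \S1]{ACGH}. This group
is also the Galois group of those points over the function field of the
space of lines~\cite{Harris}.
\item[(F2)] (Hilbert's irreducibility theorem.) If a polynomial of
degree $d$ over $\mathbb Q(\theta,\lambda)$ has Galois group $S_d$,
then the points of $\mathbb Q^2$ at which it specializes to a
polynomial of degree $d$ with Galois group $S_d$ are dense in
$\mathbb R^2$ \cite[Chapter~9]{Lang}.
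\item[(F3)] The absolute logarithmic height of algebraic numbers
satisfies
$\mathrm{ht}(\alpha\circ\beta)\le\mathrm{ht}(\alpha)+\mathrm{ht}(\beta)+\log2$
for each arithmetic operation $\circ$, and
$\mathrm{ht}(\alpha^\kappa)=|\kappa|\,\mathrm{ht}(\alpha)$ for rational
$\kappa$. If $\alpha\ne0$, then
$\log|\alpha|\ge-[\mathbb Q(\alpha):\mathbb Q]\,\mathrm{ht}(\alpha)$
\cite[Section~1.5]{BG}.
\end{enumerate}

\subsection{Absence of a Closed Form}

\begin{theorem}\label{thm:radicals}
Let $q>1$ be rational, $q\ne2$. There are rational
$\theta,\lambda\in(0,1)$ such that, for $\mathbf v=(\theta,1)$, both
coordinates of $\pi_q(\mathbf v)$ are algebraic and at least one of
them is not expressible by radicals over $\mathbb Q$.
\end{theorem}

\begin{proof}
Let $\theta,\lambda\in(0,1)$, so that $\lambda<\|\mathbf v\|_p$, and
put $A^*=x_1^*/x_2^*$. By \eqref{eq:kkt}, $y_1^*=(A^*)^{q-1}y_2^*$ and
$y_2^*=\lambda(1+(A^*)^q)^{-1/p}$. Substituting these in
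$\theta=A^*(1-y_2^*)+y_1^*$ gives
\[
  A^*+\lambda B^*=\theta,\qquad\mbox{where}\quad
  B^*=\frac{(A^*)^{q-1}-A^*}{(1+(A^*)^q)^{1/p}} .
\]
Write $q-1=k/m$ in lowest terms and $N=k+m$. Then $k\ne m$, $N\ge3$,
$q=N/m$ and $1/p=k/N$. Let $\Gamma$ be the Zariski closure of the image
of the irreducible curve $w^N=1+u^N$ under the map
\[
  (u,w)\mapsto(A,B)=\big(u^m,\;(u^k-u^m)/w^k\big).
\]
It is the zero set of an absolutely irreducible polynomial
$P\in\mathbb Q[A,B]$, and it does not depend on $\theta$ or $\lambda$.
The point $(A^*,B^*)$ lies on $\Gamma$ and on the line
$A+\lambda B=\theta$.

We claim that $d=\deg P\ge5$. For a general $u$ there are $N$ values of
$w$. Since $\gcd(k,N)=1$, they give $N$ distinct values of $B$ over the
same $A$. So $P$ has degree at least $N$ in $B$, which proves the claim
if $N\ge5$. If $N=3$ then $|k-m|=1$, and if $N=4$ then $|k-m|=2$. In
both cases $u^k\ne u^m$ at every root of $u^N=-1$. Near such a root,
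$B$ tends to infinity while $A$ tends to $u^m$. These $N$ limits are
distinct because $\gcd(m,N)=1$, and each is a zero of the leading
coefficient of $P$ as a polynomial in $B$. Hence $d\ge2N\ge6$.

The lines $A+\lambda B=\theta$ form a dense open subset of the space of
all lines. By (F1), the polynomial $P(\theta-\lambda B,B)$ in $B$ has
degree $d$ and Galois group $S_d$ over $\mathbb C(\theta,\lambda)$, and
hence also over $\mathbb Q(\theta,\lambda)$. By (F2), the same holds
over $\mathbb Q$ for some rational $\theta,\lambda\in(0,1)$. For this
choice the polynomial is irreducible with a nonsolvable group, so its
root $B^*$ is algebraic and not expressible by radicals. The numbers
$A^*$, $x_2^*=1-y_2^*$ and $x_1^*=A^*x_2^*$ are then algebraic. Since
$B^*=(\theta-x_1^*/x_2^*)/\lambda$, the last two cannot both be
expressible by radicals.
\end{proof}

\subsection{The Number of Operations}

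For rational $q$, consider any algorithm that receives $\mathbf v$,
$\lambda$ and the integer $b$, has finitely many rational constants,
and uses arithmetic operations, comparisons, and powers with exponents
from a fixed finite subset of $\mathbb Q$. Algorithm~\ref{alg:main} is
of this kind.

\begin{theorem}\label{thm:lower}
Let $q>1$ be rational, $q\ne2$, and let $n\ge2$. Every algorithm of
this kind that guarantees $|x_i-x_i^*|\le2^{-b}\|\mathbf v\|_\infty$
for all $i$ takes $\Omega(n+\log b)$ steps in the worst case. The
implied constant depends only on $q$ and on the constants and exponents
of the algorithm.
\end{theorem}

\begin{proof}
Writing the output takes $n$ steps. Now run the algorithm on the input
of Theorem~\ref{thm:radicals}, padded with zeros, and let $x_i^*$ be a
coordinate that is not expressible by radicals. By induction and (F3),
there is a constant $C_1$ such that, after $j$ operations, all stored
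numbers lie in a radical extension of $\mathbb Q$ of degree at most
$C_1^j$ and have height at most $C_1^{j+1}\log b$. Suppose that the
algorithm stops after $j$ operations. Then $x_i-x_i^*$ is a nonzero
algebraic number, and (F3) gives
\[
  -b\log2\;\ge\;\log|x_i-x_i^*|\;\ge\;-C_2^{j+1}\log b
\]
for a constant $C_2$. Therefore $j=\Omega(\log b)$.
\end{proof}

\section{Conclusion}

We have shown that the proximal operator of the $\ell_q$ norm and the
projection onto an $\ell_p$ ball can be computed to $b$ bits of
relative accuracy per coordinate in $O(n\log b)$ operations, uniformly
in the data and in the exponent. The proof measures every error as a
perturbation of the scalar unknown. This allows coordinates to be
aggregated during a linear-time search, and it gives Newton's method a
region of quadratic convergence of absolute size. For rational $q>1$
other than $2$, the dependence on each of $n$ and $b$ is optimal when
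the other is fixed.

Two questions remain open. The first is to close the gap between
$n+\log b$ and $n\log b$ when both parameters grow. The second concerns
finite precision: our analysis assumes exact real arithmetic, and we
have not studied rounding errors or practical running times.

\end{document}
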